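# The Memory of Bandlimited Inference over the Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fourier-based filters track a distribution over the $n!$ permutations by storing its marginals up to order $k$ and truncating after each observation. Their known guarantees expire after a few conditioning steps. We ask which observations such a filter still remembers after many steps, and find that it behaves like Belady's optimal offline cache with $k$ slots. On every sequence of $T$ correct sightings of a fixed permutation, its log loss equals $\log n$ times the optimal number of cache misses, with error at most $1.7\,T$, for all $n$, $k$ and $T$. The proof rests on an exact formula for the truncated filter as an orthogonal projection onto set partitions of bounded width. Under random sightings, we determine the filter's predictive performance to leading order and show that it remembers $\Theta(\sqrt{kn})$ identities. The corresponding upper bound survives arbitrary mixing, uniform misidentification noise and, at first order, projection onto the marginal polytope. At any fixed ratio of random mixing events to observations, retaining a constant fraction of the exact filter's predictive advantage requires $k=\Omega(n)$.

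**Keywords:** Identity Management; Permutations; Approximate Inference; Set Partitions; Offline Caching

## 1 Introduction

A system that follows several people at once must keep track of who is who. In the identity management problem (Shin et al., 2003), the unknown is a permutation assigning $n$ identities to $n$ tracks. Encounters between tracks blur this assignment, and sensor readings sharpen it.

The posterior is too large to store, so (Kondor et al., 2007) and (Huang et al., 2008) keep only its low-frequency Fourier coefficients, or equivalently its marginals up to some order $k$. Prediction is exact on these coefficients. Conditioning produces higher frequencies, which are thrown away. Theorem 21 of (Huang et al., 2008) shows that a first-order observation costs at most one order of exactness, and so controls the filter for $O(k)$ observations. To our knowledge, its accuracy over longer horizons has only been studied experimentally.

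Suppose that nobody moves and every reading is correct. Exact inference then remembers everything it has seen. *Which sightings does the bandlimited filter remember?* One might guess the last $k$, or perhaps all of them, since the first-order marginals have room for the entire assignment. Neither guess is right.

In this paper we show that the answer is given by optimal caching (Belady, 1966). Regard each sighting as a request for the identity seen. We prove that the filter pays about $\log n$ in log loss for each miss of the best $k$-slot cache, even though that cache is chosen with knowledge of the future (Theorem 7). For a fixed sequence and large $n$, the filter retains an identity exactly when one more request for it would cause no additional miss (Theorem 10). Both results come from a closed form for the filter (Theorem 5). We then find its long-run performance under random sightings (Theorem 12) and bound its performance under mixing and noise (Theorem 13). Finally, we show that the forgetting is not cured by first-order Plancherel projection (Theorem 15), or by other linear updates that output valid probabilities (Proposition 16).

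## 2 Bandlimited filtering

Throughout, $n\ge3$ and $1\le k<n$. We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$, and often use $(n)_j\ge(n/e)^j$. Logarithms are natural. Functions on $S_n$ carry the inner product $\mathbb E[fg]$ of the uniform distribution. The pointwise stabilizer of $U\subseteq[n]$ is $G_U$.

### 2.1 Representations

The *depth* of the irreducible $\rho_\lambda$ is $n-\lambda_1$. Let $\mathcal F_k$ be the span of the matrix entries of the irreducibles of depth at most $k$. This is the bandlimit $\lambda^{MIN}=(n-k,1,\dots,1)$ of (Huang et al., 2008). Let $V=\mathbb R^n$ be the permutation representation, and put $e_a=e_{a_1}\otimes\cdots\otimes e_{a_T}$ for $a\in[n]^T$. For a set partition $\alpha$ of $[T]$ with $|\alpha|$ blocks, define

$$\delta_\alpha=\sum_{a\text{ constant on each block of }\alpha}e_a,\qquad\text{so that}\quad\|\delta_\alpha\|^2=n^{|\alpha|}.$$

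We use three standard facts (Sagan, 2001; Halverson & Ram, 2005).

1. An irreducible occurs in $V^{\otimes k}$ if and only if it has depth at most $k$, and if and only if it has a nonzero $G_{[k]}$-fixed vector. In particular, $N:=\dim\mathcal F_k\le n^{2k}$.
2. For all $n$ and $T$, the vectors $\delta_\alpha$ span the $S_n$-invariant vectors of $V^{\otimes T}$.
3. In any orthogonal representation, the projection onto the components of depth at most $k$ is $\Pi=\mathbb E_g[\kappa(g)g]$, where $\kappa=\sum_{\lambda_1\ge n-k}d_\lambda\chi_\lambda$ satisfies $|\kappa|\le N$. On functions, $\Pi$ is truncation to $\mathcal F_k$. It sends $\sigma\mapsto\langle w,\sigma v\rangle$ to $\sigma\mapsto\langle w,\sigma\Pi v\rangle$.

### 2.2 The filter

Let $X_{ab}(\sigma)=\mathbb 1\{\sigma(a)=b\}$ indicate that identity $a$ is at track $b$. Given mixing distributions $Q_t$ and likelihoods $L_t$, the *order-$k$ filter* with uniform prior is

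$$f_0=1,\qquad f_t=\Pi\big(L_t\cdot(Q_t*f_{t-1})\big),\qquad Z_t=\mathbb E f_t. \tag{2.1}$$

Algorithms 1 and 2 of (Huang et al., 2008) compute the Fourier coefficients of the normalized function $f_t/(n!Z_t)$. The ratio $Z_t/Z_{t-1}$ is the probability that the filter predicts for observation $t$. We call $Z_T$ the *evidence* and $-\log Z_T$ the *log loss*.

Until Section 6 there is no mixing, and $L_t=X_{a_tb_t}$. We write $Z(a,b)$ for the evidence. If all sightings agree with one permutation, we relabel the tracks so that $b=a$, and write $Z(a)$. The filter's *belief* that identity $i$ is at its true track is then

$$B_a(i)=Z(ai)/Z(a),$$

where $ai$ denotes $a$ followed by $i$. Exact inference has evidence $1/(n)_{D(a)}$, where $D(a)$ is the number of distinct entries of $a$.

The first-order update can be worked out by hand. Put $\theta=(n-1)/(n-2)$.

**Lemma 1.** *Let $k=1$ and $a,b\in[n]$, and let $u\in\mathcal F_1$ be orthogonal to $X_{a1},\dots,X_{an}$. Then $\|\Pi(nX_{ab}u)\|\le\theta\|u\|$. If $u$ is also orthogonal to $X_{1b},\dots,X_{nb}$, then $\Pi(nX_{ab}u)=\theta u$.*

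*Proof.* Since $u$ has mean zero, $u=\sum F_{ij}X_{ij}$ for a matrix $F$ with zero row and column sums. Direct computation gives $\mathbb E[uX_{ij}]=F_{ij}/(n-1)$ and $\|u\|^2=\sum F_{ij}^2/(n-1)$. In particular, row $a$ of $F$ vanishes.

Delete row $a$ and column $b$, and project the remaining matrix orthogonally onto the matrices with zero row and column sums. Call the result $F'$, padded with zeros. Given $\sigma(a)=b$, the function $u$ still has mean zero, so the same computation on $S_{n-1}$ gives $\mathbb E[nX_{ab}uX_{ij}]=F'_{ij}/(n-2)$. Thus $\Pi(nX_{ab}u)$ has coefficient matrix $\theta F'$. The Frobenius norm of $F'$ is at most that of $F$, and $F'=F$ if column $b$ of $F$ vanishes. □

**Example 2.** *Let $k=1$. We see Alice at Track 1, then Bob at Track 2. The normalized state is $nX_{22}+u$, where $u$ satisfies both conditions of Lemma 1 with $a=b=2$. Seeing Bob again changes it to $nX_{22}+(\theta/n)u$, with the effect shown in Table 1. A reading that carries no new information has almost erased Alice. For $n=11$, her probability falls from $1$ to $0.19$. The marginals remain doubly stochastic, so projecting them changes nothing.*

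| Sighting | Exact probability that Alice is at Track 1 | First-order filter |
|---|---|---|
| Alice at Track 1 | $1$ | $1$ |
| Bob at Track 2 | $1$ | $1$ |
| Bob at Track 2 | $1$ | $\frac1{n-1}+\frac1n$ |

Table 1: Forgetting caused by a redundant sighting.

## 3 Offline caching

Consider a cache that starts empty and holds at most $k$ identities between requests. A request for an absent identity is a miss, after which that identity may be stored or bypassed. Grouping together the requests served by a single miss gives a partition of time.

**Definition 3.** The *cut* $c\in[T-1]$ separates the times $t\le c$ from the times $t>c$. A set *crosses* the cut if it meets both sides. The *width* of a partition of $[T]$ is the largest number of its blocks that cross one cut. A *schedule* for $a\in[n]^T$ is a partition of width at most $k$ on whose blocks $a$ is constant. Let $M(a)=M_k(a)$ be the least number of blocks in a schedule, and let $H(a)=T-M(a)$.

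Thus $M$ and $H$ count the misses and hits of an optimal offline cache. We will need their classical dual description.

A *link* is a pair of times $s<t$ that are consecutive occurrences of one identity. There are $T-D(a)$ links, and links crossing a common cut belong to different identities. Given a set $C$ of cuts, assign each link that crosses a cut of $C$ to the last such cut. Let $j_c$ be the number of links assigned to $c$.

**Lemma 4.** *We have $M(a)=D(a)+\max_C\sum_{c\in C}(j_c-k)$. A maximizing set of least size has $j_c>k$ for all $c\in C$.*

*Proof.* We first check that $H(a)$ is the largest size of a set of links with at most $k$ crossing each cut. The connected components of such a set form a schedule, with one block fewer for each link used. Conversely, given a schedule, take the link ending at each time that is not first in its block. A block contributes at most one link across any cut, and does so only if it crosses that cut.

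The constraint matrix of this packing problem is an interval matrix, hence totally unimodular (Schrijver, 1986). Its linear relaxation and the dual therefore have integral optima. The dual pays $k$ for each chosen cut and $1$ for each link crossing no chosen cut. So

$$H(a)=\min_C\Big(k|C|+T-D(a)-\sum_{c\in C}j_c\Big),$$

which is the first claim. Removing $c$ from $C$ lowers the sum by at most $j_c$, which gives the second. □

## 4 An exact formula for the evidence

Without truncation, the evidence is a matrix entry of the projection onto all invariant tensors. We show that repeated truncation replaces this space by an explicit subspace.

**Theorem 5.** *Let $\Omega$ be the orthogonal projection of $V^{\otimes T}$ onto*

$$\mathcal S_T=\operatorname{span}\{\delta_\alpha:\ \alpha\text{ has width at most }k\}.$$

*Then $Z(a,b)=\langle e_b,\Omega e_a\rangle$ for all $a,b\in[n]^T$.*

*Proof.* Let $\Pi^{(t)}$ denote $\Pi$ acting on the first $t$ tensor factors. A central element of the group algebra acting on the first $s$ factors commutes with the action of $S_n$ on the first $t\ge s$ factors. Hence the $\Pi^{(t)}$ commute, and $R_t=\Pi^{(t)}\cdots\Pi^{(1)}$ is an orthogonal projection.

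Multiplication by $X_{a_tb_t}(\sigma)=\langle e_{b_t},\sigma e_{a_t}\rangle$ appends a tensor factor, and truncation applies $\Pi^{(t)}$. By induction,

$$f_t(\sigma)=\langle e_{b_1\dots b_t},\ \sigma R_te_{a_1\dots a_t}\rangle. \tag{4.1}$$

Averaging over $\sigma$ gives $Z(a,b)=\langle e_b,\Pi_0R_Te_a\rangle$, where $\Pi_0=\mathbb E_g[g]$. It remains to show that the projection $\Pi_0R_T$ has range $\mathcal S_T$.

Suppose that $j\le k$ blocks of $\alpha$ cross the cut $c$. Fixing their values gives $\delta_\alpha=\sum_{y\in[n]^j}v_y\otimes v'_y$, with $v_y\in V^{\otimes c}$ and $\sigma v_y=v_{\sigma y}$. The $v_y$ span a quotient of $V^{\otimes j}$, so $\Pi^{(c)}$ fixes $\delta_\alpha$. Since $\delta_\alpha$ is also invariant, the range contains $\mathcal S_T$.

For the converse, let $\mathcal U_t\subseteq\mathcal U_{t-1}\otimes V$ be the range of $R_t$, with $\mathcal U_0=\mathbb R$. We claim that every equivariant map $\phi:V^{\otimes k}\to\mathcal U_t$ is a linear combination of maps whose $(a,y_t)$ entry has the form

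$$\sum_{y_0,\dots,y_{t-1}\in[n]^k}\psi_0(y_0)\prod_{s=1}^t\psi_s(y_{s-1},a_s,y_s). \tag{4.2}$$

Here each $\psi_s$ is the indicator of a system of equalities among the coordinates of its arguments.

For $t=0$ this is Fact 2. For the inductive step, all components of $\mathcal U_{t-1}$ have depth at most $k$. By Fact 1, its identity map is a sum $\sum_i\phi_i\eta_i$, with equivariant maps $\eta_i:\mathcal U_{t-1}\to V^{\otimes k}$ and $\phi_i:V^{\otimes k}\to\mathcal U_{t-1}$. Then

$$\phi=\sum_i(\phi_i\otimes I)\big((\eta_i\otimes I)\phi\big).$$

Applying the inductive hypothesis to $\phi_i$ and Fact 2 to $(\eta_i\otimes I)\phi$ proves the claim.

Now let $v\in\mathcal U_T$ be invariant. Apply the claim to the map sending every $e_y$ to $v$, and sum over $y_T$ as well. Each expression (4.2) becomes a power of $n$ times $\langle e_a,\delta_\alpha\rangle$, where $\alpha$ records which of the $a_s$ are joined by chains of equalities. A chain across the cut $c$ must pass through one of the $k$ coordinates of $y_c$, and different blocks use different coordinates. So $\alpha$ has width at most $k$, and $v\in\mathcal S_T$. □

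**Corollary 6.** *The evidence $Z(a)=\|\Omega e_a\|^2$ is nondecreasing in $k$ and satisfies $n^{-M(a)}\le Z(a)\le1$. Moreover, $B_a(i)\ge1/n$ for every $i$.*

*Proof.* The spaces $\mathcal S_T$ grow with $k$. For any schedule $\alpha$, we have $Z(a)\ge\langle e_a,\delta_\alpha\rangle^2/\|\delta_\alpha\|^2=n^{-|\alpha|}$. Adding a singleton block shows that $\mathcal S_T\otimes\sum_je_j\subseteq\mathcal S_{T+1}$, whence $Z(ai)\ge Z(a)/n$. □

## 5 Bandlimiting as optimal caching

By Corollary 6, the filter does at least as well as every schedule. Our main result is that it does little better.

**Theorem 7.** *For all $n$, $k$, $T$ and $a\in[n]^T$,*

$$M(a)\log n-T\log(2e)\ \le\ -\log Z(a)\ \le\ M(a)\log n.$$

*If $k\le\sqrt n$, then also*

$$-\log Z(a)\ \ge\ M(a)\big(\log n-\log(30(k+1))\big).$$

For $k=n^{o(1)}$, the log loss is therefore $(1-o(1))M(a)\log n$, uniformly over sequences of every length.

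### 5.1 Comparing truncation with mixing

The idea is to replace truncation by a random shuffle at the cuts supplied by Lemma 4, and to omit it elsewhere. Fix $0<x<1$. Put each point of $[n]$ into a set $U$ independently with probability $x$, and draw $\xi$ uniformly from $G_U$. Let $A=\mathbb E[\xi]$, a central element of the group algebra.

**Lemma 8.**

1. *In every orthogonal representation, $\Pi\preceq x^{-k}A$ in the positive semidefinite order.*
2. *The probability that $\xi^{-1}$ takes prescribed values at $j$ distinct points is at most $(1+nx)^j/(n)_j$.*

*Proof.* Given $U$, the mean of $\xi$ is the orthogonal projection onto the $G_U$-fixed vectors. So $A$ acts on each irreducible as a nonnegative scalar. If the depth is at most $k$, choose a unit vector $v$ fixed by $G_{[k]}$. The scalar is $\langle v,Av\rangle\ge\Pr(U\supseteq[k])=x^k$. This proves part 1.

For part 2, suppose that $i$ of the $j$ points lie outside $U$, together with $Y$ of the other $m=n-j$ points. The image of the $j$-tuple is then uniform on a set of size $(Y+1)\cdots(Y+i)$. The variable $Y$ is binomial with parameters $m$ and $1-x$, independently of $i$. The identity

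$$\frac{\binom my}{(y+1)\cdots(y+i)}=\frac{\binom{m+i}{y+i}}{(m+1)\cdots(m+i)}$$

shows that the expected reciprocal of this size is at most $(1-x)^{-i}(n)_{j-i}/(n)_j$. Averaging over $i$ bounds the probability by

$$\sum_i\binom ji x^{j-i}\frac{(n)_{j-i}}{(n)_j}\le\frac{(1+nx)^j}{(n)_j}.\qquad□$$

For later use we allow an arbitrary past. If $\mathcal W$ is an orthogonal representation, we define $\Pi^{(t)}$, $A^{(t)}$ and $R_T$ on $\mathcal W\otimes V^{\otimes T}$ by including $\mathcal W$ in every prefix.

**Lemma 9.** *For $a\in[n]^T$ and any set $C$ of cuts, put*

$$\Xi=\frac1{(n)_{D(a)}}\prod_{c\in C}\frac{(1+nx)^{j_c}}{x^k\,(n)_{j_c}}.$$

*Then $Z(a)\le\Xi$, and $\|R_T(w\otimes e_a)\|^2\le N\,\Xi\,\|w\|^2$ for every $w\in\mathcal W$.*

*Proof.* The operators $\Pi^{(t)}$ and $A^{(t)}$ are positive semidefinite and commute. Diagonalizing them simultaneously and applying Lemma 8 gives

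$$R_T\preceq x^{-k|C|}\,\Pi^{(T)}\prod_{c\in C}A^{(c)}.$$

Let $c_1<c_2<\cdots$ be the cuts of $C$. Apply independent copies $\xi_1,\xi_2,\dots$ of $\xi$ to the corresponding prefixes, in that order. This turns $w\otimes e_a$ into a random vector $w'\otimes e_{a'}$ with $\|w'\|=\|w\|$. By Fact 3, with $g$ uniform and independent,

$$\|R_T(w\otimes e_a)\|^2\le x^{-k|C|}\,\mathbb E\big[\kappa(g)\langle w,gw'\rangle\mathbb 1\{ga'=a\}\big]\le x^{-k|C|}N\|w\|^2\Pr(ga'=a).$$

Using $\Pi_0$ in place of $\Pi^{(T)}$, with $\mathcal W$ trivial, gives $Z(a)\le x^{-k|C|}\Pr(ga'=a)$ in the same way.

Given $a'$, the event $ga'=a$ has probability at most $1/(n)_{D(a)}$. It is impossible unless $a'_s=a'_t$ for every link $(s,t)$. For a link that crosses exactly the cuts $c_p,\dots,c_r$ of $C$, this condition reads

$$\xi_r^{-1}(a_t)=\xi_{r-1}\cdots\xi_p(a_s).$$

So, given $\xi_1,\dots,\xi_{r-1}$, the links assigned to $c_r$ prescribe $\xi_r^{-1}$ at $j_{c_r}$ distinct points. Multiplying the bounds from part 2 of Lemma 8 completes the proof. □

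*Proof of Theorem 7.* The upper bound on the loss is Corollary 6. Let $C$ be a least maximizing set from Lemma 4, and abbreviate $D=D(a)$ and $M=M(a)$.

With $x=1/n$, the factor of $\Xi$ at $c$ is at most $(2e)^{j_c}n^{k-j_c}$. Since $\sum j_c\le T-D$ and $\sum(j_c-k)=M-D$,

$$\Xi\le\frac{n^D}{(n)_D}(2e)^{T-D}\,n^{-M}\le(2e)^Tn^{-M}. \tag{5.1}$$

Now let $k\le\sqrt n$. The last claim is trivial for $n=3$, so we may assume $k\le n/2$. Take $x=k/n$. We have $(n)_k/n^k\ge1-\binom k2/n\ge1/2$, so the factor at a cut with $j>k$ links is

$$\Big(1+\frac1k\Big)^k\frac{n^k}{(n)_k}\cdot\frac{(k+1)^{j-k}}{(n-k)_{j-k}}\le2e\Big(\frac{2e(k+1)}n\Big)^{j-k}\le\Big(\frac{30(k+1)}n\Big)^{j-k}.$$

Together with $1/(n)_D\le(e/n)^D$, this gives $Z(a)\le(30(k+1)/n)^M$. □

### 5.2 Individual beliefs

Let $\nu(a)$ be the number of schedules with $M(a)$ blocks. Deleting the last time, or adding it as a singleton, shows that $M(ai)$ is either $M(a)$ or $M(a)+1$.

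**Theorem 10.** *Fix $k$, $a$ and $i$, and let $n\to\infty$. Then $n^{M(a)}Z(a)\to\nu(a)$. Consequently,*

$$B_a(i)\sim\frac{\nu(ai)}{\nu(a)}\times\begin{cases}1&\text{if }M(ai)=M(a),\\ 1/n&\text{otherwise.}\end{cases}$$

*Proof.* We have $\langle\delta_\alpha,\delta_\beta\rangle=n^{|\alpha\vee\beta|}$, where $\vee$ denotes the finest common coarsening. If $\alpha\ne\beta$, then $2|\alpha\vee\beta|\le|\alpha|+|\beta|-1$. The Gram matrix of the finitely many unit vectors $n^{-|\alpha|/2}\delta_\alpha$ therefore tends to the identity. By Theorem 5,

$$Z(a)=(1+o(1))\sum_{\text{schedules }\alpha\text{ for }a}n^{-|\alpha|}.\qquad□$$

This sum explains how an online filter can match an offline cache. It carries all schedules at once, and those with the fewest misses dominate.

**Example 11.** *In Example 2, the sequence $1,2,2$ has one optimal schedule, while $1,2,2,1$ has an extra miss and two optimal schedules. This recovers the belief $\sim2/n$ for Alice. If we do see her again, the belief in Bob tends to $1/2$, since $1,2,2,1,2$ has no further miss and only one optimal schedule.*

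*At order $k$, take $a=(k+1,1,\dots,k,1,\dots,k)$. Another request for $k+1$ would create $k+1$ links across a single cut, any one of which could be dropped. The belief in identity $k+1$ is therefore $\sim(k+1)/n$.*

### 5.3 Random sightings

Define the *score* $S_T=\log(n^T|Z_T|)$, the advantage in log loss over uniform guessing. The absolute value matters only in Section 6, where the evidence can be negative. For independent uniform requests, superadditivity of $H$ defines the optimal hit ratio

$$h_{n,k}=\lim_{T\to\infty}\frac{\mathbb EH(a)}T=\sup_T\frac{\mathbb EH(a)}T.$$

It lies between $\frac16\sqrt{k/n}$ and $\sqrt{2k/n}$ (Appendix A).

**Theorem 12.** *Under independent, uniformly chosen, correct sightings,*

$$h_{n,k}\log n\le\liminf_{T\to\infty}\frac{\mathbb ES_T}T\le\limsup_{T\to\infty}\frac{\mathbb ES_T}T\le h_{n,k}\log n+4\sqrt{\frac{k\log n}n}.$$

*The score per sighting is thus $(1+O(1/\sqrt{\log n}))\,h_{n,k}\log n$, uniformly in $k$.*

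*Proof.* Corollary 6 gives $S_T\ge H(a)\log n$. For the upper bound, split time into segments of length $\ell$, and use $Z(a)\le\|R_Te_a\|^2$. Apply Lemma 9 to each segment in turn, taking $w$ to be the vector produced by the earlier segments. By (5.1), a segment with $D$ distinct entries and $H$ optimal hits contributes at most

$$2k\log n+H\log n+(\ell-D)\log(2e)+\log\frac{n^D}{(n)_D}$$

to the resulting bound on $S_T$. An incomplete last segment does not affect the limit. By Lemma 17 in Appendix A, the expected contribution per sighting is at most

$$h_{n,k}\log n+\frac{2k\log n}\ell+\frac{(2+\log2)(\ell-1)}{2n}.$$

Take $\ell=\lceil\sqrt{kn\log n}\,\rceil$. □

The quantity $\sum_i\log(nB_a(i))/\log n$ is a natural count of remembered identities. Its terms are nonnegative, equal to $1$ for certainty and $0$ for chance. It is $n/\log n$ times the expected score of the next sighting, so its long-run expected average is $(1+o(1))\,nh_{n,k}=\Theta(\sqrt{kn})$. For exact inference the same quantity tends to $n$.

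## 6 Mixing, noise and projection

We return to the full filter (2.1). Let $\sigma_0$ be uniform and $\sigma_t=\pi_t\sigma_{t-1}$, where the $\pi_t\sim Q_t$ are independent and the $Q_t$ are arbitrary. At each step a uniformly random track $b_t$ is read. The report $a_t$ is its occupant, except that with probability $\varepsilon$ it is replaced by a uniform identity. The likelihood is

$$L_t=(1-\varepsilon)X_{a_tb_t}+\varepsilon/n.$$

Equivalently, the $a_t$ are independent, uniform and independent of the trajectory, and $b_t=\sigma_t(a_t)$ is replaced by a uniform track with probability $\varepsilon$.

### 6.1 Arbitrary mixing

For $a\in[n]^\ell$, put $\Gamma(a)=n^\ell/(n)_{D(a)}$. Deleting an entry of $a$ never increases $\Gamma$.

**Theorem 13.** *For all mixing distributions and all $\varepsilon\in[0,1]$,*

$$\mathbb ES_T\le\Big(2T\sqrt{k/n}+2k\Big)\log(en).$$

*Proof.* Consider a segment of length $\ell$ with data $a,b\in[n]^\ell$. Let $K(a,b)$ be the operator on $\mathcal F_k$ that performs its updates, with each $L_t$ replaced by $nL_t$. Since $\|f_0\|=1$ and $|\mathbb Ef|\le\|f\|$, the score is at most the sum of $\log\|K\|$ over the segments. We claim that for every $a$,

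$$n^{-\ell}\sum_b\|K(a,b)\|^2\le N^2\,\Gamma(a). \tag{6.1}$$

First suppose there is no mixing or noise. The functions $\sqrt{d_\lambda}\langle w,\sigma v\rangle$ form an orthonormal basis of $\mathcal F_k$, as $v$ and $w$ range over orthonormal bases of the retained irreducibles. As in (4.1), $K$ sends such a function to

$$n^\ell\sqrt{d_\lambda}\,\langle w\otimes e_b,\ \sigma R_\ell(v\otimes e_a)\rangle.$$

Summing the squares over $w$ and $b$ gives $n^{2\ell}d_\lambda\|R_\ell(v\otimes e_a)\|^2$. This is at most $n^\ell d_\lambda N\Gamma(a)$, by Lemma 9 with $C=\emptyset$. Summing over $v$ and $\lambda$ proves (6.1) for the Hilbert–Schmidt norm, which dominates the operator norm.

In general, $K$ is a convex combination, with weights independent of $b$, of operators in which each convolution is a left translation and each $nL_t$ is either $nX_{a_tb_t}$ or $1$. Translations are isometries that commute with $\Pi$. Moving them past $X_{a_tb_t}$ only relabels $b_t$ bijectively. Factors equal to $1$ replace $a$ by a subsequence. So (6.1) follows by convexity.

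Next we bound the true law of $b$ given $a$. Condition also on the $\pi_t$ within the segment and on the set $I$ of uncorrupted readings. The permutation at the start of the segment is still uniform. So $b_I$ is uniform on $(n)_{D(a_I)}$ values, and the other entries of $b$ are independent and uniform. It follows that $\Pr(b\mid a)\le n^{-\ell}\Gamma(a)$.

Combining this with (6.1) gives $\mathbb E[\|K\|^2\mid a]\le N^2\Gamma(a)^2$. Jensen's inequality and Lemma 17 now yield

$$\mathbb E\log\|K\|\le\log N+\mathbb E\log\Gamma(a)\le2k\log n+\binom\ell2\frac{\log(en)}n. \tag{6.2}$$

Sum this over at most $T/\ell+1$ segments, each of length at most $\ell=\lceil2\sqrt{kn}\,\rceil$. □

By Theorem 12, this rate is attained up to a constant factor when there is no mixing or noise. Exact inference can do much better.

**Proposition 14.** *Suppose that each step has $m$ pairwise mixing events, on independent uniform pairs of tracks that are known to the filter. Then the score $S_T^*$ of exact inference satisfies*

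$$\liminf_{T\to\infty}\frac{\mathbb ES_T^*}T\ge\frac{(1-2/n)^m}{1+2m}\Big((1-\varepsilon)^2\log n-\log2\Big).$$

*Proof.* Exact inference maximizes the expected score among all predictors of $a_t$ from $b_t$ and the past. In particular its expected score is nonnegative, so we may assume that the right side is positive.

Call $b_t$ *undisturbed* if it has been read before and no mixing event has involved it since its latest reading. In that case, predict an equal mixture of that earlier report and the uniform distribution. Otherwise predict uniformly, which scores $0$. On an undisturbed track the expected score is at least $(1-\varepsilon)^2\log n-\log2$. With $r=(1-2/n)^m$, the probability of being undisturbed tends to

$$\sum_{j\ge1}\frac1n\Big(1-\frac1n\Big)^{j-1}r^j=\frac r{r+n(1-r)}\ge\frac r{1+2m}.\qquad□$$

Fix $\varepsilon<1$, and let $n$ be large and $m\le n$. By Theorem 13 and Proposition 14, obtaining a constant fraction of the exact long-run score requires

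$$k=\Omega\big(n/(1+m)^2\big).$$

The experiments of (Huang et al., 2008) found that accuracy improves with more coefficients and with more mixing. This condition puts a lower limit on how much of either is needed.

### 6.2 Plancherel projection

After conditioning, (Huang et al., 2008) replace the normalized state by the nearest function with nonnegative marginals. At first order, this is the $L_2$ projection onto

$$\mathcal P=\{p\in\mathcal F_1:\ \mathbb Ep=1,\ \ \mathbb E[pX_{ij}]\ge0\text{ for all }i,j\}.$$

The resulting filter is nonlinear. If $p_t\in\mathcal P$ is its state, its score is $\sum_t\log z_t$, where $z_t=\mathbb E[nL_t\cdot(Q_t*p_{t-1})]$. We take the score to be $-\infty$ if some $z_t$ vanishes.

**Theorem 15.** *There is an absolute constant $C_0$ such that, for all mixing distributions and all $\varepsilon$, the projected first-order filter has expected score at most $(2T/\sqrt n+2)\log(C_0n)$.*

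*Proof.* Consider one segment of length $\ell\le\lceil2\sqrt n\,\rceil$, with time counted from its start and all $z_t>0$. Let $W_t=\{a_1,\dots,a_t\}$. Let $\Delta_t$ be the distance from $p_t$ to the functions in $\mathcal F_1$ that are invariant under right translation by $G_{W_t}$. The formulas in the proof of Lemma 1 give $\Delta_0=\|p_0-1\|\le n$.

Enlarging $W_t$ cannot increase this distance. Neither can mixing or projecting, since both are nonexpansive and commute with right translations. Conditioning on $a_t\in W_t$ preserves the invariant functions. The component orthogonal to them is orthogonal to every $X_{a_tj}$, so Lemma 1 applies to it. After normalization, we obtain

$$z_t\Delta_t\le\theta\Delta_{t-1}.$$

Put $g_t=n$ if $a_t\in W_{t-1}$, and $g_t=n/(n-|W_{t-1}|)$ otherwise, so that $\prod_tg_t=\Gamma(a)$. We claim that

$$z_t\le g_t+\sqrt n\,\Delta_{t-1}.$$

In the first case this holds because marginals in $\mathcal P$ are at most $1$. In the second, average $Q_t*p_{t-1}$ over $G_{W_{t-1}}$. The average lies in $\mathcal P$ and treats all identities outside $W_{t-1}$ alike, so its $(a_t,b_t)$ marginal is at most $g_t/n$. The remainder changes that marginal by at most $\Delta_{t-1}/\sqrt n$, by Cauchy–Schwarz. Noise only averages the resulting bound with $1\le g_t$.

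The products $P_t=z_1\cdots z_t$ therefore satisfy $P_t\Delta_t\le\theta^tn$ and $P_t\le g_tP_{t-1}+\theta^{t-1}n^{3/2}$. Hence

$$P_\ell\le\Gamma(a)\big(1+\ell\theta^\ell n^{3/2}\big)=O(n^2)\,\Gamma(a).$$

Take logarithms and sum over segments as in (6.2). □

### 6.3 Other linear updates

One might instead damp the coefficients, or estimate the missing frequencies linearly from the stored ones. The evidence of any such filter with $r$ coefficients has the form

$$Z'(a,b)=u^{\top}K_T(a_T,b_T)\cdots K_1(a_1,b_1)\,v,$$

where the $K_t$ are $r\times r$ matrices.

**Proposition 16.** *Fix $a\in[n]^T$ and an integer $s\ge1$ with $r\le n^s$. If $Z'(a,\cdot)$ is a probability distribution and $\sigma$ is uniform, then*

$$\mathbb E[-\log Z'(a,\sigma a)]\ge M_s(a)\log n-T.$$

*Proof.* We use a known dimension bound (cf. Matsumoto & Kimura, 2018): finitely many probability vectors $p_x$ spanning at most $r$ dimensions satisfy $\sum_y\max_xp_x(y)\le r$. Indeed, if $x(y)$ attains the maximum, the sum is the trace of the stochastic matrix $(p_{x(y)}(y'))_{y,y'}$. This matrix has at most $r$ nonzero eigenvalues, each of modulus at most $1$.

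Lemma 4 gives segments $I_0,\dots,I_m$ with $M_s(a)=\sum_jD(a_{I_j})-sm$. The conditional laws of $b_{I_j}$ given the earlier entries span at most $r$ dimensions. So $Z'(a,b)\le\prod_j\mu_j(b_{I_j})$ for nonnegative functions $\mu_j$, where $\mu_0$ has total mass $1$ and the others have mass at most $r$. Each $\sigma a_{I_j}$ is uniform on $(n)_{D(a_{I_j})}$ values. By Jensen's inequality, the expected loss is at least

$$\sum_j\log(n)_{D(a_{I_j})}-m\log r\ge M_s(a)\log n-T.\qquad□$$

Since $N\le n^{2k}$, a linear update on the same coefficients that outputs valid probabilities can at best double the cache. The truncated filter itself can output negative values, so Theorem 7 does not follow from this argument.

## 7 Related work

### 7.1 Previous work on approximate filtering

The filter studied here is that of (Kondor et al., 2007) and (Huang et al., 2008; 2009). The closest earlier result that we know of is the exactness theorem recalled in Section 1. (Kueh et al., 1999) approximate a single function by part of its spectrum, without repeated conditioning. (Boyen & Koller, 1998) obtain error bounds that are uniform in time for assumed density filters, given contraction of the dynamics and a bound on the error of each approximation step. Their analysis concerns genuine distributions, and in Section 5 there is no mixing to provide contraction. Recently, (Belis et al., 2026) proposed quantum algorithms that avoid bandlimiting. Our results measure what bandlimiting loses.

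### 7.2 Previous work on partitions and caching

Expressing a group average as a projection onto diagram vectors is the basis of Weingarten calculus (Collins & Śniady, 2006; Banica & Speicher, 2009), and Theorem 5 is a truncated form of that formula. At the level of counting, the relation between depth and width appears in the bijection between set partitions and vacillating tableaux (Chen et al., 2007). Reading Fourier degree as a number of stored facts is central to compressed oracles in cryptography (Zhandry, 2019; Carolan & Majenz, 2026). Dominating a low-degree projection by a noise operator is a standard device for Boolean functions (O'Donnell, 2014).

Offline caching goes back to (Belady, 1966), and its interval formulation is well known (see Berger et al., 2018). (Knuth, 1985) analyzed the optimal hit ratio under random requests. We claim no novelty for Lemma 4 or Appendix A. The contribution here is the connection between these quantities and bandlimited inference.

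## 8 Future research

**Projection at higher orders.** Theorem 15 covers only $k=1$. For $k\ge2$ we do not know whether the projected filter obeys a bound like that of Theorem 13.

**Sufficient bandwidth.** We have shown that $k=\Omega(n/(1+m)^2)$ is necessary. Proving it sufficient under mixing would require control of cancellations in $Z(a,b)$.

**Other losses.** Our results concern probabilities. In Example 2, Alice's true track is still the most likely one, so a filter may rank tracks correctly after its probabilities have decayed. It would be useful to know how well such weak traces survive mixing and noise.

## 9 Conclusions

We have given an exact formula for repeated bandlimited conditioning over permutations, and used it to show that an order-$k$ filter forgets as an optimal $k$-slot cache does. Sightings of new identities use no capacity, while repeated sightings compete for it. Under random observations the filter therefore remembers on the order of $\sqrt{kn}$ identities. For $k\ll n$, this is far more than the exactness guarantee suggests, but a vanishing fraction of what exact inference retains.

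## A Estimates for random requests

**Lemma 17.** *Let $a$ be uniform on $[n]^\ell$ and let $D=D(a)$. Both $\mathbb E[\ell-D]$ and $\mathbb E\log(n^D/(n)_D)$ are at most $\binom\ell2/n$. Hence $\mathbb E\log\Gamma(a)\le\binom\ell2\log(en)/n$.*

*Proof.* Suppose that a fraction $y\le(t-1)/n$ of the identities has appeared before time $t$. The expected increment of the first quantity is $y$, and that of the second is $(1-y)\log\frac1{1-y}\le y$. Sum over $t$, and use $\log\Gamma(a)=(\ell-D)\log n+\log(n^D/(n)_D)$. □

**Lemma 18.** *We have $\frac16\sqrt{k/n}\le h_{n,k}\le\sqrt{2k/n}$.*

*Proof.* Place a cut after every $\ell$ steps. Lemmas 4 and 17 give $h_{n,k}\le k/\ell+(\ell-1)/(2n)$, and $\ell=\lceil\sqrt{2kn}\,\rceil$ proves the upper bound.

For the lower bound, take a sequence of length $\ell=k+\lceil\sqrt{2kn}\,\rceil\le2\sqrt{2kn}$, and let $Y$ be its number of links. Any $k$ links can be packed, so $H\ge\min(Y,k)$. If fewer than $k$ repeats precede time $t$, then at least $t-k$ identities have appeared. Therefore

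$$\mathbb E\min(Y,k)\ge\Pr(Y<k)\sum_{t=k+1}^\ell\frac{t-k}n\ge k\Pr(Y<k).$$

The same expectation is at least $k\Pr(Y\ge k)$, so it is at least $k/2$. Thus $h_{n,k}\ge k/(2\ell)\ge\frac16\sqrt{k/n}$. □
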